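\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=26mm]{geometry}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\theenumi}{{\rm(\roman{enumi})}}
\renewcommand{\labelenumi}{\theenumi}
\newcommand{\scal}[2]{\left\langle{#1}\mid{#2}\right\rangle}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\FF}{\mathcal F}
\newcommand{\PP}{\mathcal P}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\Sym}{\mathbb S}
\newcommand{\bp}{\boldsymbol p}
\newcommand{\bq}{\boldsymbol q}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\cdom}{\overline{\operatorname{dom}}\,}
\newcommand{\cran}{\overline{\operatorname{ran}}\,}
\newtheorem{theorem}{Theorem}[section]
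\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily Scalar Splittings and Prime Operators\\
for Composite Monotone Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The primal-dual method of partial inverses solves a composite monotone
inclusion through the resolvents of its constituents. We ask which
maximally monotone operators can be written exactly in composite form,
with auxiliary variables and finitely many nonlinear constituents of
smaller dimension. Every strongly monotone variational inequality on a
polytope whose operator is given by a smooth formula is shown to split
into operators on the real line. By contrast, an operator whose domain is
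dense in the positive semidefinite cone does not split at all: one
constituent must have the full dimension $n(n+1)/2$. Operators on
copositive, sum of squares, and moment cones do not split either, nor
does a generic maximally monotone operator. No regularity is required of
the constituents, and the lower bounds appear to be new even for convex
extended formulations.
\end{abstract}

\section{Introduction}

Let $\KK$ be a Euclidean space, let $V$ be a vector subspace of $\KK$,
and let $T\colon\KK\to2^{\KK}$. Exchanging the $V^\bot$-components of $x$
and $u$ in every pair $(x,u)$ of the graph of $T$ produces the graph of
Spingarn's partial inverse $T_V$ \cite{Spin83}. Alghamdi, Alotaibi,
Combettes, and Shahzad \cite[Corollary~3.5]{Algh14} derived from this
notion an algorithm for the inclusion
\begin{equation}
\label{e:comp}
\text{find}\;\;x\in\KK\;\;\text{such that}\;\;
u\in Ax+\sum_{k=1}^mL_k^*B_kL_kx,
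\end{equation}
where $A$ and the $B_k$ are maximally monotone and the $L_k$ are linear.
It converges to a solution whenever one exists and, if the graph of $A$
is affine, its only nonlinear steps are evaluations of the resolvents of
the $B_k$. The reach of this method, like that of other splitting
methods, therefore depends on which inclusions can be brought to the form
\eqref{e:comp} with small operators $B_k$. Such reformulations are
usually found case by case, by introducing auxiliary variables. This
paper studies their existence.

\begin{problem}
\label{prob:1}
Let $M$ be a maximally monotone operator on a Euclidean space $\HH$ and,
for $k\in\{1,\ldots,m\}$, let $B_k$ be a maximally monotone operator on a
Euclidean space $\GG_k$ of dimension $d_k$. A \emph{splitting} of $M$
with \emph{blocks} $(B_k)_{1\leq k\leq m}$ consists of a Euclidean space
$\KK\supset\HH$, a maximally monotone operator $A$ on $\KK$ with affine
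graph, and linear operators $L_k\colon\KK\to\GG_k$ such that, for all $x$
and $u$ in $\HH$,
\begin{equation}
\label{e:split}
u\in Mx\quad\Leftrightarrow\quad(\exists\,w\in\HH^\bot)\;\;
u\in\bigg(A+\sum_{k=1}^mL_k^*B_kL_k\bigg)(x+w).
\end{equation}
Its \emph{type} is $(d_1,\ldots,d_m)$. Find the smallest value of
$\max_kd_k$ over all splittings of $M$.
\end{problem}

Condition \eqref{e:split} says that $M$ is the compression to $\HH$ of
the partial inverse $(A+\sum_kL_k^*B_kL_k)_{\HH}$. It allows $u\in Mx$ to
be solved through \eqref{e:comp} for every right-hand side $u$. The number
of blocks, the blocks themselves, and the dimension of $\KK$ are
unrestricted. A splitting is \emph{scalar} if all the $d_k$ equal $1$. At
the other extreme, $M$ is \emph{prime} if each of its splittings has a
block of dimension at least $\dim\HH$, so that the trivial choice $B_1=M$
cannot be improved.

Problem~\ref{prob:1} is an analogue for monotone operators of Hilbert's
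thirteenth problem. Kolmogorov \cite{Kolm57} showed that every continuous
function on a cube is a superposition of univariate functions and
addition, so irregular blocks have to be taken into account in any lower
bound. The problem also extends that of representing a convex set by
means of small convex sets \cite{Aver19,Fawz19,Gouv13,Saun20,Yann91}. We
show that both extremes occur for large and natural classes. A strongly
monotone variational inequality on a polytope has an exact scalar
splitting as soon as its operator is built from arithmetic operations and
univariate $C^1$ functions (Theorem~\ref{t:scalar}). On the other hand,
every maximally monotone operator whose domain is dense in the cone of
positive semidefinite $n\times n$ matrices is prime, and the same is true
of the standard cones of polynomial optimization
(Theorem~\ref{t:prime}). For the semidefinite cone, the best previous
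bound on the dimension of general blocks that we know of is of order $n$
and concerns convex extended formulations \cite{Saun20}. The exact value
is $n(n+1)/2$.

Section~\ref{sec:2} characterizes splittings by a factorization property.
Scalar splittings are constructed in Section~\ref{sec:3}. Prime operators
are the subject of Section~\ref{sec:4}, which also contains applications
to matrix problems and to extended formulations. We close with some
comments in Section~\ref{sec:5}.

\medskip
\noindent{\bfseries Notation.}
The scalar product of a Euclidean space is $\scal{\cdot}{\cdot}$. The
graph and the resolvent of $M$ are $\gra M$ and $J_M=(\Id+M)^{-1}$, and
$\cdom M$ and $\cran M$ are the closures of its domain and range. We
write $M_i\to M$ if $J_{M_i}\to J_M$ pointwise. The projector onto a
closed convex set $C$ and its normal cone operator are $P_C$ and $N_C$.
The space of real symmetric $n\times n$ matrices is $\Sym^n$, and
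$\Sym^n_+$ is its positive semidefinite cone. For a map $f$ on a set $Y$,
$\Delta f$ is the map $(y,y')\mapsto f(y)-f(y')$. The \emph{rank} of
$f\colon Y\times Y'\to\RR$ is the dimension of the span of the functions
$f(\cdot,y')$. For pairs $\bp=(x,u)$ and $\bp'=(x',u')$ we set
$\kappa(\bp,\bp')=\scal{x-x'}{u-u'}$. For finitely many pairs
$\bp_i=(x_i,u_i)$,
\begin{equation}
\label{e:id}
\sum_ic_i=0\quad\Rightarrow\quad
\Big\langle\sum_ic_ix_i\;\Big|\;\sum_ic_iu_i\Big\rangle
=-\frac12\sum_{i,j}c_ic_j\kappa(\bp_i,\bp_j).
\end{equation}

\section{A factorization theorem}
\label{sec:2}

We show that the splittings of $M$ are governed by the restriction of
$\kappa$ to $\gra M\times\gra M$. Two lemmas come first.

\begin{lemma}{\rm\cite[Chapters~20, 21, and 23]{Livre1}}
\label{l:std}
Let $\HH$ be a Euclidean space.
\begin{enumerate}
\item
\label{l:stdi}
Every monotone subset of $\HH\times\HH$ lies in the graph of a maximally
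monotone operator.
\item
\label{l:stdii}
$M\mapsto 2J_M-\Id$ is a bijection from the maximally monotone operators
on $\HH$ onto the nonexpansive maps from $\HH$ to $\HH$, and
$z\mapsto(J_Mz,z-J_Mz)$ is a bijection from $\HH$ onto $\gra M$.
\item
\label{l:stdiii}
If $M$ is maximally monotone, then $C=\cdom M$ is convex and
$\gamma M\to N_C$ as $\gamma\downarrow0$.
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{l:index}
Let $Y$ be a nonempty set and let $f\colon Y\times Y\to\RR$ be symmetric
and zero on the diagonal. On the space $E$ of finitely supported
functions $c\colon Y\to\RR$ with zero sum, define
$Q_f(c)=-\frac12\sum_{y,y'}c(y)c(y')f(y,y')$.
\begin{enumerate}
\item
\label{l:indexi}
$f=\scal{\Delta s}{\Delta t}$ for some $s,t\colon Y\to\RR^d$ if and only
if $Q_f$ is neither positive definite nor negative definite on any
subspace of dimension $d+1$.
\item
\label{l:indexii}
$f=\|\Delta\psi\|^2$ for some map $\psi$ from $Y$ to a Euclidean space if
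and only if $Q_f$ is nonnegative and has finite rank.
\end{enumerate}
\end{lemma}
\begin{proof}
Necessity follows in both cases from \eqref{e:id}, since
$(x,u)\mapsto\scal{x}{u}$ has signature $(d,d)$ on $\RR^d\times\RR^d$.
For sufficiency, fix $y_0\in Y$, set $c_y=1_{\{y\}}-1_{\{y_0\}}$, and
note that $f(y,y')=Q_f(c_y-c_{y'})$.

\ref{l:indexi}: A finite-dimensional subspace on which $Q_f$ is
nondegenerate has dimension at most $2d$. Take a maximal one. Then $Q_f$
vanishes on its $Q_f$-orthogonal complement. Hence
$Q_f=\|\Lambda_+\cdot\|^2-\|\Lambda_-\cdot\|^2$ for linear maps
$\Lambda_\pm\colon E\to\RR^d$. Set $s(y)=(\Lambda_++\Lambda_-)c_y$ and
$t(y)=(\Lambda_+-\Lambda_-)c_y$.

\ref{l:indexii}: Write $Q_f=\|\Lambda\cdot\|^2$ and set
$\psi(y)=\Lambda c_y$.
\end{proof}

\begin{theorem}
\label{t:fact}
In Problem~\ref{prob:1}, $M$ has a splitting with blocks
$(B_k)_{1\leq k\leq m}$ if and only if there exist maps
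$\phi_k\colon\gra M\to\gra B_k$ and a map $\psi$ from $\gra M$ to a
Euclidean space such that
\begin{equation}
\label{e:fact}
(\forall\bp,\bp'\in\gra M)\quad
\kappa(\bp,\bp')=\|\psi(\bp)-\psi(\bp')\|^2
+\sum_{k=1}^m\kappa\big(\phi_k(\bp),\phi_k(\bp')\big).
\end{equation}
In this case the maps can be chosen to be Borel.
\end{theorem}
\begin{proof}
Given $\KK$, $A$, and $(L_k)_k$ as in Problem~\ref{prob:1}, let $\Sigma$
be the closed set of tuples $(x,u,w,v_1,\ldots,v_m)$, with $x,u\in\HH$
and $w\in\HH^\bot$, such that
\begin{equation}
\bq_0=\Big(x+w,u-\sum_{k=1}^mL_k^*v_k\Big)\in\gra A\quad\text{and}\quad
\bq_k=\big(L_k(x+w),v_k\big)\in\gra B_k\;\;(1\leq k\leq m).
\end{equation}
Since $w-w'\perp u-u'$, any two such tuples satisfy
\begin{equation}
\label{e:tell}
\kappa\big((x,u),(x',u')\big)=\kappa(\bq_0,\bq_0')
+\sum_{k=1}^m\kappa(\bq_k,\bq_k').
\end{equation}

Suppose that \eqref{e:split} holds. Then $\Sigma$ projects onto $\gra M$.
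Above each $\bp\in\gra M$, select the lexicographically smallest tuple of
minimal norm. This selection is Borel because $\Sigma$ is closed. Set
$\phi_k(\bp)=\bq_k$. The quadratic form $(x,u)\mapsto\scal{x}{u}$ is
nonnegative on the vector subspace parallel to $\gra A$, and so it
coincides there with $\|\Lambda\cdot\|^2$ for some linear map $\Lambda$
on $\KK\times\KK$. With $\psi(\bp)=\Lambda\bq_0$, \eqref{e:tell} becomes
\eqref{e:fact}.

Conversely, suppose that \eqref{e:fact} holds. Set
$\KK=\HH\oplus\GG_1\oplus\cdots\oplus\GG_m$ and let $L_k$ be the
coordinate map onto $\GG_k$. For $\bp=(x,u)\in\gra M$, write
$\phi_k(\bp)=(y_k,v_k)$ and set
\begin{equation}
\Phi(\bp)=\big((x,y_1,\ldots,y_m),(u,-v_1,\ldots,-v_m)\big)
\in\KK\times\KK.
\end{equation}
Then $\kappa(\Phi(\bp),\Phi(\bp'))=\|\psi(\bp)-\psi(\bp')\|^2$. By
\eqref{e:id}, if $\sum_ic_i=0$, the two components of
$\sum_ic_i\Phi(\bp_i)$ have scalar product
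$\|\sum_ic_i\psi(\bp_i)\|^2\geq0$. Thus the vector subspace $W$ parallel
to the affine hull of $\Phi(\gra M)$ is monotone. The rule
$a+b\mapsto a-b$, for $(a,b)\in W$, therefore defines a linear
nonexpansive map on a subspace of $\KK$. Composing it with the projector
onto that subspace and using Lemma~\ref{l:std}\ref{l:stdii}, we extend
$W$ to a maximally monotone vector subspace. A translate of the latter is
the graph of a maximally monotone operator $A$ and contains
$\Phi(\gra M)$. The right-hand side of \eqref{e:split} now defines an
operator which extends $M$ and which is monotone by \eqref{e:tell}. By
maximality, it is $M$.
\end{proof}

\begin{corollary}
\label{c:closed}
Fix a type $(d_1,\ldots,d_m)$ and let $\mathcal S$ be the set of
maximally monotone operators on $\HH$ which have a splitting of this
type.
\begin{enumerate}
\item
\label{c:closedi}
If $(M_i)_i$ is a sequence in $\mathcal S$, $M$ is maximally monotone,
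and $M_i\to M$, then $M\in\mathcal S$.
\item
\label{c:closedii}
If $M\in\mathcal S$ and $\gamma>0$, then $M^{-1}$, $-M(-\,\cdot)$,
$\gamma M$, $N_{\cdom M}$, and $N_{\cran M}$ belong to $\mathcal S$.
\end{enumerate}
\end{corollary}
\begin{proof}
\ref{c:closedi}: Identify all the graphs with $\HH$ through
Lemma~\ref{l:std}\ref{l:stdii}. Then \eqref{e:fact} for $M_i$ reads
$f^i=f^i_0+f^i_1+\cdots+f^i_m$ on $\HH\times\HH$, where $f_0^i$ is the
term involving $\psi$ and $0\leq f_k^i(z,z')\leq\|z-z'\|^2$. Pointwise
limits along a free ultrafilter give $f=f_0+\cdots+f_m$, where $f$ is
$\kappa$ on $\gra M$ and every $f_k$ is nonnegative. Definiteness of a
quadratic form on a fixed finite-dimensional subspace is an open
condition. Hence, by Lemma~\ref{l:index}\ref{l:indexi}, for $k\geq1$ we
have $f_k=\scal{\Delta s_k}{\Delta t_k}$ with $s_k$ and $t_k$ valued in
$\RR^{d_k}$. The range of $(s_k,t_k)$ is monotone, and so lies in the
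graph of a maximally monotone operator. Finally,
$Q_{f_0}=Q_f-\sum_{k\geq1}Q_{f_k}$ has finite rank, and it is nonnegative
as a limit of nonnegative forms. We conclude by
Lemma~\ref{l:index}\ref{l:indexii} and Theorem~\ref{t:fact}.

\ref{c:closedii}: The maps $(x,u)\mapsto(u,x)$, $(x,u)\mapsto(-x,-u)$,
and $(x,u)\mapsto(x,\gamma u)$ multiply $\kappa$ by a positive constant,
so Theorem~\ref{t:fact} covers the first three operators. For the last
two, apply \ref{c:closedi} and Lemma~\ref{l:std}\ref{l:stdiii} to $M$ and
to $M^{-1}$.
\end{proof}

\begin{remark}
\label{r:fact}
The function $\kappa$ is additive under sums and Cartesian products of
operators, and it is preserved by translations, by compositions $L^*BL$,
and by partial inverses. Hence a maximally monotone operator assembled by
these operations from affine monotone operators and from the $B_k$, each
used once, satisfies \eqref{e:fact}. Nested constructions, including
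parallel sums and parallel compositions, are thus no more general than
\eqref{e:split}. Theorem~\ref{t:fact} plays the role that the
factorization theorems of Yannakakis \cite{Yann91} and of Gouveia,
Parrilo, and Thomas \cite{Gouv13} play for convex sets. Identity
\eqref{e:tell} is Tellegen's theorem of circuit theory, and the proof of
the converse adapts the lurking isometry argument of Agler \cite{Agle90}.
\end{remark}

\section{Splitting into scalar operators}
\label{sec:3}

Fix strictly positive integers $n$ and $d$. Let $\FF_d$ be the smallest
vector space of real functions on $\RR^n$ which contains the affine
functions and which contains $g(f_1,\ldots,f_d)$ whenever
$f_1,\ldots,f_d\in\FF_d$ and $g\in C^1(\RR^d)$. Since
$4fg=(f+g)^2-(f-g)^2$, $\FF_1$ is an algebra. On a compact set, any
expression made of arithmetic operations, exponentials, logarithms, or
roots agrees with an element of $\FF_1$, provided that it stays away from
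their singularities. The intermediate quantities in such an expression
have no monotonicity properties in general.

For real functions $f$ and $g$ on $Y\times Y$, we write $f\preceq g$ on
$Y$ if $g-f$ is a finite sum of terms $\scal{\Delta s}{\Delta t}$, where
$s,t\colon Y\to\RR^d$ and \emph{each term is pointwise nonnegative}. This
relation is transitive and implies $f\leq g$. It is preserved by sums, by
positive multiples, and by pulling back along any map $Y'\to Y$. When
$Y\subset\RR^n$, $\Delta x$ stands for $\Delta\Id$. A finite family of
functions is \emph{disjoint} if they are nonnegative and the product of
any two of them is zero.

\begin{lemma}
\label{l:rules}
The following hold for functions on a set $Y$.
\begin{enumerate}
\item
\label{l:r1}
If $f\colon Y\to\RR^N$ and $Q$ is a nonnegative quadratic form on
$\RR^N$, then $0\preceq Q(\Delta f)$.
\item
\label{l:r2}
If $f\colon Y\to\RR^N$ with $N\leq d$, and $g\colon f(Y)\to\RR$ is
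$\beta$-Lipschitzian, then
$(\Delta(g\circ f))^2\preceq\beta^2\|\Delta f\|^2$.
\item
\label{l:r3}
If $f,g\colon Y\to[-1,1]$, then
$(\Delta(fg))^2\preceq4(\Delta f)^2+4(\Delta g)^2$.
\item
\label{l:r4}
If $(f_i)_i$ is disjoint, then $0\preceq-\Delta f_i\,\Delta f_j$ for
$i\neq j$, and $(\Delta\sum_if_i)^2\preceq\sum_i(\Delta f_i)^2$.
\item
\label{l:r5}
If $(f_i)_i$ and $(g_j)_j$ are disjoint families with values in $[0,1]$,
then
\begin{equation*}
\sum_{i,j}(\Delta(f_ig_j))^2\preceq
4\sum_i(\Delta f_i)^2+4\sum_j(\Delta g_j)^2.
\end{equation*}
\end{enumerate}
\end{lemma}
\begin{proof}
Padding with zeros, we may use maps $s$ and $t$ with fewer than $d$
components.

\ref{l:r1}: Write $Q$ as a sum of squares of linear forms.

\ref{l:r2}: With $e$ a unit vector, take $s=\beta f+(g\circ f)e$ and
$t=\beta f-(g\circ f)e$.

\ref{l:r3}: The function $\xi\mapsto\xi^2/4$ is $1$-Lipschitzian on
$[-2,2]$. Hence \ref{l:r1} and \ref{l:r2} yield
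$(\Delta(fg))^2\preceq2(\Delta(f+g))^2+2(\Delta(f-g))^2$.

\ref{l:r4}: The value of $-\Delta f_i\,\Delta f_j$ at $(y,y')$ is
$f_i(y)f_j(y')+f_i(y')f_j(y)\geq0$. Now expand the square.

\ref{l:r5}: Set $f=\sum_if_i$ and $g=\sum_jg_j$, which take values in
$[0,1]$. Set
$O_f=\sum_i(\Delta f_i)^2-(\Delta f)^2
=-\sum_{i\neq i'}\Delta f_i\,\Delta f_{i'}$,
and define $O_g$ and $O_{fg}$ likewise from $(g_j)_j$ and
$(f_ig_j)_{i,j}$. Substitute $f_i=\sum_jf_ig_j+f_i(1-g)$ in $O_f$ and
$g_j=\sum_if_ig_j+(1-f)g_j$ in $O_g$, and expand. By \ref{l:r4}, each
resulting term is $\succeq0$, and every term of $O_{fg}$ occurs among
them. Thus $O_{fg}\preceq O_f+O_g\preceq4O_f+4O_g$. It remains to add the
relation in \ref{l:r3}.
\end{proof}

Given $h>0$ and $a\in\RR^n$, we define
\begin{equation}
C_a=a+[-h,h]^n\quad\text{and}\quad
\lambda_a\colon x\mapsto\prod_{i=1}^n\max\{0,1-|x_i-a_i|/h\}.
\end{equation}
Note that $\sum_{a\in h\ZZ^n}\lambda_a(x)=1$ and
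$\sum_{a\in h\ZZ^n}\lambda_a(x)a=x$. If $a$ and $b$ are in $h\ZZ^n$ and
$b\notin C_a$, then $\lambda_b$ vanishes on $C_a$. In the rest of this
section, $c$ denotes constants which depend only on $n$.

\begin{lemma}
\label{l:local}
Let $f\in\FF_d$, let $Y\subset\RR^n$ be compact, and let $\omega>0$. For
all sufficiently small $h$,
\begin{equation}
(\forall a\in Y)\quad
\big(\Delta f-\scal{\nabla f(a)}{\Delta x}\big)^2\preceq
\omega^2\|\Delta x\|^2\quad\text{on}\;\;C_a.
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{l:rules}\ref{l:r1}, the $C^1$ functions which have this
property for every $\omega$ form a vector space, and it contains the
affine functions. Suppose that it contains the components of
$f\colon\RR^n\to\RR^d$, and let $g\in C^1(\RR^d)$. There is a constant
$\beta$ such that $\|\Delta f\|^2\preceq\beta\|\Delta x\|^2$ on $C_a$ for
all $a\in Y$ and all small $h$. With
$g_a=g-\scal{\nabla g(f(a))}{\cdot}$, we have
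\begin{equation}
\Delta(g\circ f)-\scal{\nabla(g\circ f)(a)}{\Delta x}
=\Delta(g_a\circ f)+\scal{\nabla g(f(a))}{\Delta f-Df(a)\Delta x}.
\end{equation}
The Lipschitz constant of $g_a$ on $f(C_a)$ tends to $0$ with $h$,
uniformly in $a\in Y$. We bound the first term by
Lemma~\ref{l:rules}\ref{l:r2} and the second by the hypothesis on $f$.
Thus $g\circ f$ has the property as well.
\end{proof}

The next lemma glues local estimates. What matters is that its constants
do not depend on the number of cubes.

\begin{lemma}
\label{l:glue}
Let $Z\subset h\ZZ^n$ be finite and let $\beta>0$.
\begin{enumerate}
\item
\label{l:g1}
$\sum_{a\in Z}(\Delta\lambda_a)^2\preceq ch^{-2}\|\Delta x\|^2$ on
$\RR^n$.
\item
\label{l:g2}
Suppose that, for every $a\in Z$, $g_a\colon C_a\to[-\beta h,\beta h]$
satisfies $(\Delta g_a)^2\preceq\beta^2\|\Delta x\|^2$ on $C_a$. Then
$(\Delta\sum_{a\in Z}\lambda_ag_a)^2\preceq c\beta^2\|\Delta x\|^2$ on
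$\RR^n$, where $\lambda_ag_a$ is extended by $0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By scaling, we assume that $h=\beta=1$. Splitting $Z$ into $2^n$ parts,
we also assume that it lies in one coset of $2\ZZ^n$, so that
$(\lambda_a)_{a\in Z}$ is disjoint.

\ref{l:g1}: Suppose first that $n=1$ and set $\chi_a=P_{C_a}$. Then
$\lambda_a=1-|\chi_a-a|$, the $\chi_a$ are nondecreasing, and
$\sum_a\chi_a$ is $1$-Lipschitzian. Therefore
\begin{equation}
\sum_a(\Delta\lambda_a)^2\preceq\sum_a(\Delta\chi_a)^2
\preceq\Big(\Delta\sum_a\chi_a\Big)^2\preceq(\Delta x)^2.
\end{equation}
For general $n$, enlarge $Z$ to a Cartesian product and apply
Lemma~\ref{l:rules}\ref{l:r5} $n-1$ times.

\ref{l:g2}: Set $\pi_a=a+\sum_{b\in\ZZ^n\cap C_a}(b-a)\lambda_b$. This
map sends $\RR^n$ into $C_a$ and is the identity on $C_a$. Hence
$f_a=\lambda_ag_a$ equals $\lambda_a\cdot(g_a\circ\pi_a)$ on $\RR^n$.
Pulling the hypothesis back along $\pi_a$ and using
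Lemma~\ref{l:rules}\ref{l:r3}, we obtain
\begin{equation}
(\Delta f_a)^2\preceq4(\Delta\lambda_a)^2+4\|\Delta\pi_a\|^2
\preceq c\sum_{b\in\ZZ^n\cap C_a}(\Delta\lambda_b)^2.
\end{equation}
By \ref{l:g1}, $\sum_a(\Delta f_a)^2\preceq c\|\Delta x\|^2$. The
positive parts $(f_a^+)_a$ form a disjoint family, and so do the negative
parts $(f_a^-)_a$. Lemma~\ref{l:rules}\ref{l:r4} and \ref{l:r2} give
$(\Delta\sum_af_a^\pm)^2\preceq\sum_a(\Delta f_a^\pm)^2\preceq
\sum_a(\Delta f_a)^2$, and the claim follows.
\end{proof}

We can now show that a formula of arity $d$ yields blocks of dimension
$d$.

\begin{theorem}
\label{t:scalar}
Let $X\subset\RR^n$ be a convex polytope with nonempty interior, and let
$F\colon\RR^n\to\RR^n$ have its components in $\FF_d$ and be strongly
monotone on $X$. Then $F+N_X$ has a splitting all of whose blocks have
dimension $d$. In particular, it has a scalar splitting if the components
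of $F$ are in $\FF_1$, for instance if they are polynomials.
\end{theorem}
\begin{proof}
There exist $\mu>0$ and a compact convex neighborhood $Y$ of $X$ such
that, with $G=F-\mu\Id$, the symmetric part $S(x)$ of $DG(x)$ satisfies
$S(x)\geq\mu\Id$ for every $x\in Y$. We are going to prove that
\begin{equation}
\label{e:goal}
-\mu\|\Delta x\|^2\preceq\scal{\Delta x}{\Delta G}\quad\text{on}\;\;X.
\end{equation}

Fix $\varepsilon\in\left]0,\mu\right[$. Since $S$ is continuous, there
are finitely many smooth functions $\rho_j$ with $\sum_j\rho_j^2=1$ on
$Y$, and positive semidefinite matrices
$S_j=\sum_{l=1}^n\eta_{j,l}\eta_{j,l}^\top$, such that
$S-\varepsilon\Id\leq\sum_j\rho_j^2S_j\leq S-(\varepsilon/2)\Id$ on $Y$.
Identify $\mathbb C$ with $\RR^2$ and set
$z(x)=(\theta^{-1}\rho_j(x)\exp(\mathrm i\theta
\scal{\eta_{j,l}}{x}))_{j,l}$. Then
$(Dz)^*Dz=\sum_j\rho_j^2S_j+n\theta^{-2}\sum_j
\nabla\rho_j\nabla\rho_j^\top$. We fix $\theta$ so large that
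\begin{equation}
\label{e:nash}
S-\varepsilon\Id\leq(Dz)^*Dz\leq S\quad\text{on}\;\;Y,
\end{equation}
and we set $K=\scal{\Delta x}{\Delta G}-\|\Delta z\|^2$. Integrating
\eqref{e:nash} along segments and using Jensen's inequality, we get
$K\geq0$ on $Y\times Y$. By \eqref{e:nash} and the uniform continuity of
$Dz$, we also have $K(a,b)\leq2\varepsilon\|a-b\|^2$ whenever $a,b\in Y$
are close enough.

Let $Z$ be the set of points $a\in h\ZZ^n$ such that $C_a$ meets $X$,
where $h$ is so small that these cubes lie in $Y$ and that
$K(a,b)\leq2\varepsilon nh^2$ for $a\in Z$ and $b\in C_a$. Set
$G_h=\sum_{a\in h\ZZ^n}\lambda_aG(a)$ and
$z_h=\sum_{a\in Z}\lambda_az(a)$. On $X$, \eqref{e:id} with coefficients
$(\Delta\lambda_a)_{a\in Z}$ yields
\begin{equation}
\scal{\Delta x}{\Delta G_h}=\|\Delta z_h\|^2
+\frac12\sum_{a,b\in Z}K(a,b)\,(-\Delta\lambda_a\,\Delta\lambda_b).
\end{equation}
The terms with $b\notin C_a$ are $\succeq0$ by
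Lemma~\ref{l:rules}\ref{l:r4}. For the others we use
$-2\Delta\lambda_a\,\Delta\lambda_b\succeq
-(\Delta\lambda_a)^2-(\Delta\lambda_b)^2$. In view of
Lemma~\ref{l:glue}\ref{l:g1}, this gives
\begin{equation}
\label{e:main}
\scal{\Delta x}{\Delta G_h}\succeq
-c\varepsilon h^2\sum_{a\in Z}(\Delta\lambda_a)^2
\succeq-c\varepsilon\|\Delta x\|^2\quad\text{on}\;\;X.
\end{equation}

We turn to the remainder $R=G-G_h$. For $a\in Z$, set
$R_a=G-G(a)-DG(a)(\cdot-a)$. By Lemma~\ref{l:local}, after decreasing
$h$, we have $\|\Delta R_a\|^2\preceq\varepsilon^2\|\Delta x\|^2$ on
$C_a$, and hence $\|R_a\|\leq c\varepsilon h$ there. Since the
interpolation reproduces affine maps,
$R=R_a-\sum_{b\in h\ZZ^n\cap C_a}\lambda_bR_a(b)$ on $C_a$. Thus
$\|R\|\leq c\varepsilon h$ and, by Lemma~\ref{l:glue}\ref{l:g1},
$\|\Delta R\|^2\preceq c\varepsilon^2\|\Delta x\|^2$ on $C_a$. As
$R=\sum_{a\in Z}\lambda_aR$ on $X$, Lemma~\ref{l:glue}\ref{l:g2}, applied
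to each component, yields
$\|\Delta R\|^2\preceq c\varepsilon^2\|\Delta x\|^2$ on $X$. Therefore
\begin{equation}
\label{e:rem}
2\scal{\Delta x}{\Delta R}\succeq
-\varepsilon\|\Delta x\|^2-\varepsilon^{-1}\|\Delta R\|^2
\succeq-c\varepsilon\|\Delta x\|^2\quad\text{on}\;\;X.
\end{equation}
For $\varepsilon$ small, \eqref{e:main} and \eqref{e:rem} imply
\eqref{e:goal}, that is, $0\preceq\scal{\Delta x}{\Delta F}$ on $X$.

Since $F$ is continuous and monotone on $X$, $M=F+N_X$ is maximally
monotone \cite[Theorem~3]{Rock70}. Write $X$ as the set where finitely
many functions $\sigma_i=\beta_i-\scal{\zeta_i}{\cdot}$ are nonnegative.
For each $(x,u)\in\gra M$, choose multipliers $\alpha_i\geq0$ such that
$u=Fx+\sum_i\alpha_i\zeta_i$ and $\alpha_i\sigma_i(x)=0$. Then, by
Lemma~\ref{l:rules}\ref{l:r4},
\begin{equation}
\kappa=\scal{\Delta x}{\Delta F}-\sum_i\Delta\alpha_i\,\Delta\sigma_i
\succeq0\quad\text{on}\;\;\gra M.
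\end{equation}
Thus $\kappa$ is a finite sum of nonnegative terms
$\scal{\Delta s_k}{\Delta t_k}$. By Lemma~\ref{l:std}\ref{l:stdi}, the
range of $\phi_k=(s_k,t_k)$ lies in the graph of a maximally monotone
operator on $\RR^d$, and Theorem~\ref{t:fact} applies.
\end{proof}

\begin{remark}
\label{r:approx}
The closest earlier results concern approximation. Goujon \cite{Gouj26}
and Murari, Furuya, and Sch\"onlieb \cite{Mura26} proved that networks
with nonexpansive affine layers and suitable nonexpansive scalar
activations are dense in the nonexpansive maps; see also \cite{Pesq21}.
If $2J_M-\Id$ is such a network, then
Lemma~\ref{l:rules}\ref{l:r1}--\ref{l:r2} and Theorem~\ref{t:fact} give a
scalar splitting of $M$. Operators with a scalar splitting are therefore
dense. In Theorem~\ref{t:scalar} no error is made: for $d=1$, the
algorithm of \cite{Algh14}, run with one finite family of scalar
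resolvents, converges to the exact solution for every right-hand side.
The map $z$ in the proof is Nash's twist \cite{Nash54}. A loose analogue
for convex sets is the work of Helton and Nie \cite{Helt10}, who obtain
semidefinite representations from curvature conditions.
\end{remark}

\section{Prime operators}
\label{sec:4}

Obstructions to splitting come from subsets of the graph on which
$\kappa$ vanishes. The first lemma turns such subsets into rank
conditions, and the next two bound the ranks from below. Let $\PP_r$ be
the space of real polynomials of degree at most $r\geq1$ in $\nu\geq1$
variables, equipped with any scalar product.

\begin{lemma}
\label{l:rank}
Let $M$ have a splitting of type $(d_1,\ldots,d_m)$, and let $\Gamma$ and
$\Gamma'$ be nonempty subsets of $\gra M$. Suppose that $\kappa=0$ on
$\Gamma\times\Gamma$ and that, for every $\bq\in\Gamma'$,
$\kappa(\cdot,\bq)$ has a zero in $\Gamma$. Then
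$\kappa=\sum_{k=1}^mf_k$ on $\Gamma\times\Gamma'$, where the $f_k$ are
nonnegative Borel functions with the following properties.
\begin{enumerate}
\item
\label{l:ranki}
There is a map $\tau_k\colon\Gamma\to\RR^{d_k}$ such that every
$f_k(\cdot,\bq)$ is an affine function of $\tau_k$. In particular, $f_k$
has rank at most $d_k+1$.
\item
\label{l:rankii}
If $\kappa(\bp_0,\cdot)=0$ on $\Gamma'$ for some $\bp_0\in\Gamma$, then
$f_k$ has rank at most $d_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take Borel maps in \eqref{e:fact} and set
$f_k(\bp,\bq)=\kappa(\phi_k(\bp),\phi_k(\bq))$. Wherever the left-hand
side of \eqref{e:fact} vanishes, so does each term on the right. Hence
$\psi$ is constant on $\Gamma\cup\Gamma'$, and $\kappa=\sum_kf_k$ on
$\Gamma\times\Gamma'$. Let $W_k$ be the vector subspace parallel to the
affine hull of $\phi_k(\Gamma)$. By \eqref{e:id}, $\scal{y}{v}=0$ for
every $(y,v)\in W_k$. Thus $W_k$ meets the diagonal of
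$\GG_k\times\GG_k$ only at $0$, and $\dim W_k\leq d_k$. The function
$\kappa(\cdot,\phi_k(\bq))$ is affine on that affine hull, since its
quadratic part vanishes on $W_k$. This proves \ref{l:ranki}. In
\ref{l:rankii}, all these affine functions vanish at $\phi_k(\bp_0)$.
\end{proof}

\begin{lemma}
\label{l:ramsey}
Let $I\subset\RR$ be infinite. Suppose that nonnegative functions
$f_1,\ldots,f_m$ satisfy
$\sum_kf_k(t,T)=\prod_{\tau\in T}(t-\tau)^2$ for every $t\in I$ and every
$r$-element subset $T$ of $I$. Then some $f_k$ has rank at least $2r+1$.
\end{lemma}
\begin{proof}
Suppose that all the ranks are at most $2r$. Choose an infinite subset of
$I$ for which the span of the rows $f_1(t,\cdot)$ has the least possible
dimension $\rho$. A proper subspace of this span contains the rows of
only finitely many of its points. We can therefore extract an infinite
subset any $\rho$ rows of which form a basis. Repeating this for
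$f_2,\ldots,f_m$, we obtain an infinite set $I'$ on which each
$f_k(\cdot,T)$ either vanishes identically or has fewer than $2r$ zeros.

Color each $r$-element set $T\subset I'$ with an index $k$ for which the
second alternative holds. By Ramsey's theorem, all the $r$-element
subsets of some infinite set $I''\subset I'$ have the same color $k$.
Among the $(2r+1)$-element subsets of a given set of $N$ points of $I''$,
only $O(N^{2r})$ contain a set $T$ and a point $t\notin T$ with
$f_k(t,T)=0$. Hence there is a $(2r+1)$-element set $U$ such that, for
$T\subset U$ and $t\in U$, $f_k(t,T)=0$ if and only if $t\in T$. Take a
nontrivial relation $\sum_{t\in U}c_tf_k(t,\cdot)=0$. Changing its sign
if necessary, we may assume that at most $r$ coefficients are negative
and that some $c_{t_0}$ is positive. Choose
$T\subset U\smallsetminus\{t_0\}$ containing every $t$ with $c_t<0$. Then
$\sum_{t\in U}c_tf_k(t,T)>0$, a contradiction.
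\end{proof}

The following lemma is the heart of the section. Since the functions
involved are merely measurable, their second-order behavior is extracted
by a blow-up.

\begin{lemma}
\label{l:blow}
Let $\Omega\subset\RR^\nu$ be nonempty and open, and let $f_1,\ldots,f_m$
be nonnegative Borel functions on $\Omega\times\PP_r$ such that
$\sum_kf_k(x,p)=p(x)^2$. Then some $f_k$ has rank at least
$\dim\PP_{2r}$.
\end{lemma}
\begin{proof}
Lemma~\ref{l:ramsey} covers the case $\nu=1$. Assume that $\nu\geq2$ and,
after a translation, that $0\in\Omega$. Set
\begin{equation}
D=\dim\PP_{2r},\quad q=\dim\PP_r,\quad\rho=D-q,\quad\text{and}\quad
N=m(D+\rho),
\end{equation}
and suppose that all the ranks are less than $D$. Then
$f_k(x,p)=\scal{a_k(x)}{b_k(p)}$, where $a_k$ and $b_k$ are Borel maps
into $\RR^{D-1}$ and $a_k$ is locally bounded. Indeed, we can take as the
nonzero components of $a_k$ a basis selected among the functions
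$f_k(\cdot,p)$.

\smallskip
\emph{Step 1: Choice of a base polynomial.}
Set $\bar p(\xi)=\xi_\nu-\xi_1^r$. The elements of $\PP_{2r}$ which
vanish on the zero set of $\bar p$ are those of $\bar p\,\PP_r$. Hence the
restrictions of the elements of $\PP_{2r}$ to that set form a
$\rho$-dimensional space of polynomials in $(\xi_1,\ldots,\xi_{\nu-1})$.
Generic zeros $\bar x_1,\ldots,\bar x_N\in\Omega$ of $\bar p$ therefore
have the following property:
\begin{equation}
\label{e:gen}
\text{the evaluations at any $\rho$ of the $N$ points are linearly
independent on $\PP_{2r}$.}
\end{equation}
Let $e$ be the last basis vector of $\RR^\nu$. By the implicit function
theorem, every $p$ in an open neighborhood $\mathcal O$ of $\bar p$ has a
zero $x_j(p)\in\Omega\cap(\bar x_j+\RR e)$ which depends smoothly on $p$,
with $x_j(\bar p)=\bar x_j$ and
\begin{equation}
\label{e:impl}
(\forall\ell\in\PP_r)\quad
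\mathrm dx_j(p)\,\ell=-\frac{\ell(x_j(p))}{\partial_\nu p(x_j(p))}\,e.
\end{equation}
We shrink $\mathcal O$ so that every $p\in\mathcal O$ has degree $r$ and
the points $x_j(p)$ satisfy \eqref{e:gen}. Let $T_k(p)$ be the
$N\times(D-1)$ matrix with rows $a_k(x_j(p))$, and let $\Pi_k(p)$ be the
projector onto its range. The map $\Pi_k$ is Borel and bounded. By
\eqref{e:impl}, $x_j$ is a submersion into the line $\bar x_j+\RR e$.
Consequently, almost every $p_0\in\mathcal O$ is a Lebesgue point of each
$\Pi_k$ and is such that $x_j(p_0)$ is a Lebesgue point of the
restriction of $a_k$ to that line, for all $j$ and $k$. Fix such a $p_0$
and set
\begin{equation}
y_j=x_j(p_0),\quad w_j=-\frac{e}{\partial_\nu p_0(y_j)},
\quad\text{and}\quad R_k=\ran T_k(p_0)\subset\RR^N.
\end{equation}
The points $y_j$ are distinct by \eqref{e:gen}.

\smallskip
\emph{Step 2: Blow-up.}
For $(s,\ell)\in\RR\times\PP_r$ and small $t>0$, define
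\begin{equation}
h^t_{k,j}(s,\ell)=t^{-2}f_k(y_j+tsw_j,p_0+t\ell).
\end{equation}
These functions are nonnegative, and their sum over $k$ converges to
$(s-\ell(y_j))^2$ uniformly on bounded sets as $t\downarrow0$. Hence,
along a sequence $t\downarrow0$, they converge weakly in $L^2$ on bounded
sets to functions $h_{k,j}$ such that, almost everywhere,
\begin{equation}
\label{e:sum}
h_{k,j}\geq0\quad\text{and}\quad
\sum_{k=1}^mh_{k,j}(s,\ell)=(s-\ell(y_j))^2.
\end{equation}
We claim that
\begin{equation}
\label{e:A}
\big(h_{k,j}(\ell'(y_j),\ell)\big)_{1\leq j\leq N}\in R_k
\quad\text{for almost every}\;\;(\ell',\ell)\in\PP_r\times\PP_r.
\end{equation}
Define $s_j^t$ by $x_j(p_0+t\ell')=y_j+ts_j^t(\ell')w_j$. The vector
\begin{equation}
H^t(\ell',\ell)=\big(h^t_{k,j}(s_j^t(\ell'),\ell)\big)_{1\leq j\leq N}
=t^{-2}T_k(p_0+t\ell')\,b_k(p_0+t\ell)
\end{equation}
is fixed by $\Pi_k(p_0+t\ell')$ and is bounded on bounded sets, uniformly
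for small $t$. Since $p_0$ is a Lebesgue point of $\Pi_k$, it follows
that $(\Id-\Pi_k(p_0))H^t\to0$ in $L^1$ on bounded sets. It remains to
identify the weak limit of $H^t$. By Fubini's theorem,
$h^t_{k,j}(\ell'(y_j),\ell)$ converges weakly to
$h_{k,j}(\ell'(y_j),\ell)$. The $j$th component of $H^t$ is obtained from
the former function by the substitution
$\ell'\mapsto\ell'+s_j^t(\ell')-\ell'(y_j)$, which adds a constant
polynomial to $\ell'$. By \eqref{e:impl}, these substitutions converge to
the identity in $C^1$ on bounded sets. The change of variables formula
shows that they do not alter the weak limit. This proves \eqref{e:A}.

\smallskip
\emph{Step 3: A second linear constraint.}
Take bounded, compactly supported Borel functions $\theta_1$ and
$\theta_2$ on $\RR$ such that $\int\theta_i(s)s^l\,ds=\delta_{il}$ for
$l\in\{0,1,2\}$, and set
\begin{equation}
v_k(\ell)=\bigg(\int\theta_i(s)h_{k,j}(s,\ell)\,ds
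\bigg)_{1\leq i\leq2,\;1\leq j\leq N}.
\end{equation}
We claim that there is a vector subspace $U_k$ of $\RR^{2N}$ such that
\begin{equation}
\label{e:B}
\dim U_k\leq D-1-\dim R_k\quad\text{and}\quad
v_k(\ell)\in U_k\;\;\text{for almost every}\;\;\ell.
\end{equation}
Define $v_k^t$ likewise from the functions $h_{k,j}^t$. Then
$v_k^t\to v_k$ weakly on bounded sets, and
$v_k^t(\ell)=\Theta^tb^t(\ell)$, where $b^t(\ell)=t^{-2}b_k(p_0+t\ell)$
and $\Theta^t$ is the matrix with rows
$\int\theta_i(s)a_k(y_j+tsw_j)\,ds$. Since $\int\theta_i=0$ and the $y_j$
are Lebesgue points, $\Theta^t\to0$. The $j$th entry of
$T_k(p_0)b^t(\ell)$ is $t^{-2}f_k(y_j,p_0+t\ell)\in[0,\ell(y_j)^2]$.
Hence the component of $b^t(\ell)$ orthogonal to $\ker T_k(p_0)$ is
bounded on bounded sets, uniformly in $t$. The distance from
$v_k^t(\ell)$ to the subspace $U^t=\Theta^t(\ker T_k(p_0))$ therefore
tends to $0$ uniformly on bounded sets. Moreover,
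$\dim U^t\leq D-1-\dim R_k$. Along a subsequence, the projectors onto
$U^t$ converge to the projector onto a subspace $U_k$, which satisfies
\eqref{e:B}.

\smallskip
\emph{Step 4: The limits are quadratic.}
Let $I_k$ be the set of indices $j$ such that the $j$th basis vector of
$\RR^N$ belongs to $R_k$. It has fewer than $D$ elements. Let
$j\notin I_k$ and take $(\alpha_i)_i\in R_k^\bot$ with $\alpha_j\neq0$.
By \eqref{e:A}, for almost every $\ell$,
\begin{equation}
\label{e:ridge}
\sum_{i=1}^N\alpha_ih_{k,i}(\ell'(y_i),\ell)=0
\quad\text{for almost every}\;\;\ell'.
\end{equation}
For each $i\neq j$, choose an affine function $\eta_i\in\PP_r$ with
$\eta_i(y_i)=0$ and $\eta_i(y_j)=1$. Differentiate \eqref{e:ridge} with
respect to $\ell'$, in the sense of distributions, once in each of the
directions $\eta_i$. Only the $j$th term survives, and we obtain
$\partial_s^{N-1}h_{k,j}(\cdot,\ell)=0$. Thus $h_{k,j}(\cdot,\ell)$
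agrees almost everywhere with a polynomial. By \eqref{e:sum}, this
polynomial lies between $0$ and $(s-\ell(y_j))^2$ on $\RR$, and hence
\begin{equation}
\label{e:quad}
h_{k,j}(s,\ell)=\gamma_{k,j}(\ell)\,(s-\ell(y_j))^2
\quad\text{for some}\;\;\gamma_{k,j}(\ell)\in[0,1].
\end{equation}
The entries $(1,j)$ and $(2,j)$ of $v_k(\ell)$ are then
$-2\gamma_{k,j}(\ell)\ell(y_j)$ and $\gamma_{k,j}(\ell)$. In particular,
$\gamma_{k,j}$ is measurable.

\smallskip
\emph{Step 5: Counting dimensions.}
At least $m\rho$ indices $j$ lie outside $\bigcup_kI_k$, and each of them
satisfies $\sum_k\gamma_{k,j}=1$ almost everywhere. By the pigeonhole
principle, there exist an index $k$, a set $S$ of $\rho$ such indices,
and a set $E\subset\PP_r$ of positive measure such that $\gamma_{k,j}>0$
on $E$ for every $j\in S$. We remove from $E$ the null sets on which the
preceding statements fail.

Fix $\ell\in E$. By \eqref{e:A}, \eqref{e:quad}, and continuity in
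$\ell'$, the coordinate projection of $R_k$ on $\RR^S$ contains
$(\gamma_{k,j}(\ell)p(y_j)^2)_{j\in S}$ for every $p\in\PP_r$. Squares
span $\PP_{2r}$ and so, by \eqref{e:gen}, these vectors span $\RR^S$.
Thus $\dim R_k\geq\rho$, and \eqref{e:B} yields $\dim U_k\leq q-1$.

Now let $\Lambda\colon\PP_r\to\RR^S\colon\ell\mapsto(\ell(y_j))_{j\in S}$.
By \eqref{e:gen}, the elements of $\PP_{2r}$ which vanish at
$(y_j)_{j\in S}$ form a space of dimension $q$. This space contains
$p_0\PP_r$, and hence equals it. Since $p_0$ has degree $r$, we get
$\ker\Lambda=\RR p_0$, and $\Lambda$ has rank $q-1$. The set
\begin{equation}
U_+=\Big\{v\in U_k\;\Big|\;\sum_{j\in S}v_{2,j}=1\;\;\text{and}\;\;
(\forall j\in S)\;\;v_{2,j}>0\Big\}
\end{equation}
is relatively open in an affine space of dimension at most $q-2$. By
Step~4, applied to positive multiples of the vectors $v_k(\ell)$, the
image of $U_+$ under the smooth map
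$v\mapsto(-v_{1,j}/(2v_{2,j}))_{j\in S}$ contains $\Lambda(E)$.
Therefore $\Lambda(E)$ is a null subset of the $(q-1)$-dimensional space
$\ran\Lambda$. It follows that $E$ is a null set, a contradiction.
\end{proof}

Here is our main result on prime operators.

\begin{theorem}
\label{t:prime}
Let $\Omega\subset\RR^\nu$ be nonempty and open, and let
$K\subset\PP_{2r}$ be a closed convex cone such that
\begin{equation}
\label{e:K}
\menge{p^2}{p\in\PP_r}\subset K\subset
\menge{g\in\PP_{2r}}{g\geq0\;\;\text{on}\;\;\Omega}.
\end{equation}
Let $M$ be a maximally monotone operator on $\PP_{2r}$ such that
$\cdom M$ or $\cran M$ is equal to $K$ or to its dual cone $K^*$. Then
$M$ is prime.
\end{theorem}
\begin{proof}
Let $M$ have a splitting of type $(d_1,\ldots,d_m)$. Since
$N_K=-N_{K^*}^{-1}(-\,\cdot)$,
Corollary~\ref{c:closed}\ref{c:closedii} shows that, in each case, $N_K$
has a splitting of the same type. Let $\delta_x\in\PP_{2r}$ represent the
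evaluation at $x$. By \eqref{e:K}, the sets
\begin{equation}
\Gamma=\{(0,0)\}\cup\menge{(0,-\delta_x)}{x\in\Omega}
\quad\text{and}\quad
\Gamma'=\menge{(p^2,0)}{p\in\PP_r}
\end{equation}
lie in $\gra N_K$, and $\kappa((0,-\delta_x),(p^2,0))=p(x)^2$.
Lemma~\ref{l:rank}\ref{l:rankii} with $\bp_0=(0,0)$ expresses $p(x)^2$ as
a sum of nonnegative Borel functions of ranks at most $d_1,\ldots,d_m$.
By Lemma~\ref{l:blow}, $\max_kd_k\geq\dim\PP_{2r}$.
\end{proof}

The first application concerns matrix problems.

\begin{corollary}
\label{c:matrix}
Let $n'\geq n\geq2$.
\begin{enumerate}
\item
\label{c:mi}
Every maximally monotone operator $M$ on $\Sym^n$ with
$\cdom M=\Sym^n_+$ is prime. This includes $N_{\Sym^n_+}$, the operator
$F+N_{\Sym^n_+}$ for any continuous monotone $F$, and the
subdifferentials of $-\ln\det X$ and of $\operatorname{tr}(X\ln X)$. The
cone $\Sym^n_+$ can be replaced by the copositive, the completely
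positive, or the doubly nonnegative cone.
\item
\label{c:mii}
Every splitting of the subdifferential of the nuclear norm on
$\RR^{n\times n'}$ has a block of dimension at least $n(n+1)/2$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $r=1$ and $\nu=n-1$, and write $\hat x=(1,x)\in\RR^n$ for
$x\in\RR^\nu$.

\ref{c:mi}: Identify $X\in\Sym^n$ with the polynomial
$x\mapsto\scal{\hat x}{X\hat x}$, and let $\Omega$ be the open positive
orthant. Then \eqref{e:K} holds for $\Sym^n_+$, for the copositive cone,
and for the dual of the doubly nonnegative cone. The completely positive
cone is the dual of the copositive cone.

\ref{c:mii}: Embed $\Sym^n$ in $\RR^{n\times n'}$ by appending zero
columns. The graph of the subdifferential contains $\bp_0=(0,\Id)$, the
pairs $\bp_x=(0,\Id-\hat x\hat x^\top/\|\hat x\|^2)$, and the pairs
$\bq_y=(yy^\top,\Id)$ for $y\in\RR^n$. We have $\kappa(\bp_0,\bq_y)=0$
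and $\|\hat x\|^2\kappa(\bp_x,\bq_y)=\scal{\hat x}{y}^2$. Multiplying
rows by $\|\hat x\|^2$ does not change ranks, and so the claim follows
from Lemmas~\ref{l:rank}\ref{l:rankii} and \ref{l:blow}.
\end{proof}

The second application concerns extended formulations.

\begin{corollary}
\label{c:lift}
Let $C$ be one of the cones $K$ and $K^*$ of Theorem~\ref{t:prime}.
Suppose that $C=\pi(W\cap(C_1\times\cdots\times C_m))$, where each $C_k$
is a closed convex subset of a Euclidean space $\GG_k$, $W$ is an affine
subspace, and $\pi$ is linear. Then $\dim\GG_k\geq\dim\PP_{2r}$ for some
$k$. For $C=\Sym^n_+$, the bound is $n(n+1)/2$.
\end{corollary}
\begin{proof}
Set $\boldsymbol C=C_1\times\cdots\times C_m$ and take $\bar y$ in the
relative interior of $W\cap\boldsymbol C$. The face of $\boldsymbol C$
which has $\bar y$ in its relative interior contains
$W\cap\boldsymbol C$, and it is a product of faces of the $C_k$. We may
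therefore assume that $W$ meets the relative interior of $\boldsymbol C$,
in which case $N_{W\cap\boldsymbol C}=N_W+N_{\boldsymbol C}$
\cite[Corollary~23.8.1]{RockCA}. For $y\in W\cap\boldsymbol C$, we then
have $u\in N_C(\pi y)\Leftrightarrow\pi^*u\in N_Wy+N_{\boldsymbol C}y$.
Hence $N_C$ has a splitting with blocks $N_{C_k}$, in which $A$ is the
normal cone operator of $\menge{(\pi y,y)}{y\in W}$ and the $L_k$ are
coordinate maps. Now apply Theorem~\ref{t:prime}.
\end{proof}

\begin{remark}
\label{r:lifts}
Fawzi \cite{Fawz19} proved that $\Sym^3_+$ has no second-order cone
representation, and Averkov \cite{Aver19} proved that $\Sym^n_+$ has no
representation by smaller semidefinite cones. Both statements follow from
Corollary~\ref{c:lift}, the first because second-order cones have
representations by three-dimensional cones. Averkov also treated cones of
polynomials, and Saunderson \cite{Saun20} extended his obstruction to all
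cones without long chains of faces. In terms of the dimension of general
factors, these results give a bound of order $\dim\PP_r$, whereas
Corollary~\ref{c:lift} gives the exact value $\dim\PP_{2r}$. They also
exclude certain factors of large dimension, and so they are not subsumed
by ours. The use of Ramsey's theorem in Lemma~\ref{l:ramsey} comes from
\cite{Aver19,Saun20}, and the last step of that proof is the classical
Radon argument for neighborly polytopes. Equation \eqref{e:ridge} is the
functional equation behind the Darmois--Skitovich theorem \cite{Kaga73}.
\end{remark}

Next, we show that prime operators exist in every dimension and are
typical.

\begin{theorem}
\label{t:generic}
Let $n\geq2$. In the completely metrizable space of maximally monotone
operators on $\RR^n$, with the topology of pointwise convergence of the
resolvents, the prime operators form a dense $G_\delta$ set.
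\end{theorem}
\begin{proof}
There are countably many types, and so the prime operators form a
$G_\delta$ set by Corollary~\ref{c:closed}\ref{c:closedi}. To prove
density, we first construct a bounded obstruction. Write $n=2r$ or
$n=2r+1$ and set $g(t)=(t,t^2,\ldots,t^{2r})$ for $t\in[0,1]$. For an
$r$-element set $T\subset[0,1]$, define $\beta_T\in\RR$ and
$\alpha_T\in\RR^{2r}$ by
$\prod_{\tau\in T}(t-\tau)^2=\beta_T+\scal{\alpha_T}{g(t)}$.

If $n=2r$, let $C$ be the convex hull of $g([0,1])$, let $\Gamma$ consist
of the pairs $(g(t),0)$, and let $\Gamma'$ consist of the pairs
$(g(\min T),-\alpha_T)$. If $n=2r+1$, let $C$ be the convex hull of $0$
and the points $(1,g(t))$, let $\Gamma$ consist of $(0,0)$ and the pairs
$((1,g(t)),0)$, and let $\Gamma'$ consist of the pairs
$(0,-(\beta_T,\alpha_T))$. In both cases $0\in C$,
$\Gamma_0=\Gamma\cup\Gamma'$ is a bounded subset of $\gra N_C$, and
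$\kappa$ takes the value $\prod_{\tau\in T}(t-\tau)^2$ on the pairs
indexed by $t$ and $T$. We combine Lemma~\ref{l:ramsey} with
Lemma~\ref{l:rank}\ref{l:ranki} in the first case and with
Lemma~\ref{l:rank}\ref{l:rankii} in the second. This shows that a
maximally monotone operator is prime as soon as its graph contains a
translate of $\sigma\Gamma_0$ for some $\sigma>0$.

Now let $M$ be maximally monotone, set $R=2J_M-\Id$, let $\varepsilon>0$,
and let $B$ be the closed ball of radius $\varepsilon$ centered at $0$.
Choose $\sigma>0$ such that $x+u\in B$ for every
$(x,u)\in\sigma\Gamma_0$, and define
\begin{equation}
R'z=
\begin{cases}
R(0)+(2P_{\sigma C}-\Id)(2P_Bz-z),&\text{if}\;\;\|z\|\leq2\varepsilon;\\
R(z-P_{2B}z),&\text{if}\;\;\|z\|\geq2\varepsilon.
\end{cases}
\end{equation}
Both expressions are nonexpansive, and both equal $R(0)$ when
$\|z\|=2\varepsilon$. Cutting segments at that sphere, we see that $R'$
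is nonexpansive. Thus $R'=2J_{M'}-\Id$ for a maximally monotone operator
$M'$, and $\sup_z\|R'z-Rz\|\leq3\varepsilon$. For
$(x,u)\in\sigma\Gamma_0$ we have $R'(x+u)=R(0)+x-u$. Hence $\gra M'$
contains $\sigma\Gamma_0+(R(0),-R(0))/2$, and $M'$ is prime.
\end{proof}

Finally, the same tools show that two hypotheses of
Theorem~\ref{t:scalar} are sharp for $d=1$.

\begin{corollary}
\label{c:sharp}
The following hold.
\begin{enumerate}
\item
\label{c:si}
Let $X\subset\RR^n$ be a compact convex set with nonempty interior, and
let $F$ have its components in $\FF_1$ and be strongly monotone on $X$.
Then $F+N_X$ has a scalar splitting if and only if $X$ is a polytope.
\item
\label{c:sii}
The polynomial map $F\colon(\xi,\eta)\mapsto(2\xi\eta,-\xi^2)$ is
monotone on $X=[0,1]^2$, but $F+N_X$ has no scalar splitting.
\end{enumerate}
\end{corollary}
\begin{proof}
\ref{c:si}: Sufficiency is Theorem~\ref{t:scalar}. Conversely, if $F+N_X$
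has a splitting with $m$ scalar blocks, then so does $N_X$ by
Corollary~\ref{c:closed}\ref{c:closedii}. Apply
Lemma~\ref{l:rank}\ref{l:ranki} with $\Gamma=X\times\{0\}$ and
$\Gamma'=\gra N_X$. For $\bq=(x',u)\in\Gamma'$, the face of $X$ exposed
by $u$ is the zero set of $\kappa((\cdot,0),\bq)$. It is thus the
intersection of the zero sets of $m$ nonnegative functions, the $k$th of
which is an affine function of $\tau_k\colon X\to\RR$. Such a zero set is
empty, or $X$, or the set of minimizers of $\tau_k$, or the set of its
maximizers. Hence $X$ has at most $4^m$ exposed points. Since exposed
points are dense in the extreme points \cite[Theorem~18.6]{RockCA}, $X$
is a polytope.

\ref{c:sii}: On the graph of $F$ over $X$, $\kappa$ equals
$(\eta+\eta')(\xi-\xi')^2$. Let $\Gamma$ and $\Gamma'$ be the parts of
this graph where $\eta=0$ and $\eta=1$, respectively.
Lemma~\ref{l:rank}\ref{l:ranki} and Lemma~\ref{l:ramsey} with $r=1$ give
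$\max_kd_k+1\geq3$ for every splitting.
\end{proof}

\section{Concluding remarks}
\label{sec:5}

Whether a monotone inclusion can be split depends on the geometry of its
graph, and not only on the simplicity of its formula. The rational
operator $X\mapsto-X^{-1}$ is an example. Restricted to a polytope with
nonempty interior inside the open semidefinite cone, it splits into
scalar operators, whereas on the whole open cone it is prime.

Primality concerns exact reformulations which are valid for every
right-hand side. It does not rule out decompositions which exploit
particular data, such as chordal sparsity. Nor does it rule out
approximation by smaller blocks, although
Corollary~\ref{c:closed}\ref{c:closedi} shows that their number must tend
to infinity as the error tends to zero. Theorem~\ref{t:scalar} is an
existence result, and the number of blocks produced by its proof is at
least exponential in $n$. Two questions are left open: how fast the
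number of blocks must grow in approximations of a prime operator, and
whether every $C^\infty$ strongly monotone variational inequality on a
cube has a scalar splitting.

\end{document}
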